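# A SHORT PROOF OF THE SEIDMAN–VOGEL CONVERGENCE THEOREMS FOR NONLINEAR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We give a short proof of the theorems of Seidman and Vogel on strong convergence of constrained least squares and of Tikhonov regularization, with perturbed operators, perturbed data and inexact minimization. The hypotheses are theirs, slightly weakened: a unique solution with finite penalty, weak compactness and a Kadec–Klee property for the penalty, consistency and coercivity of the perturbed operators, and suitably chosen parameters. By using the Kadec–Klee property at the start rather than at the end, we need only one compactness argument, and no separate proofs of weak convergence or lower semicontinuity. For the constrained method we make explicit a condition on the bounds which the original proof uses but the original statement omits; an example shows that it cannot simply be dropped.

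Key words: *ill-posed, regularization, strong convergence, Kadec–Klee property*

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces and suppose that the equation

$$\bar F(x)=\bar y \qquad (x\in\mathcal D(\bar F)\subset\mathcal X,\ \ \bar y\in\mathcal Y) \tag{1.1}$$

has exactly one solution $\bar x$. We are to recover $\bar x$ from approximations $[F_k,y_k]$ to $[\bar F,\bar y]$, with the help of a penalty $\mathcal J:\mathcal X\to[0,\infty]$. Write

$$r_k(x):=\|F_k(x)-y_k\|_{\mathcal Y}^2\qquad(x\in\mathcal D(F_k)).$$

The *constrained method* fixes a bound $\beta_k$ and a tolerance $\delta_k>0$, and accepts any $x_k$ with

$$x_k\in\mathcal S_k:=\{x\in\mathcal D(F_k):\mathcal J(x)\le\beta_k\},\qquad r_k(x_k)\le\inf_{\mathcal S_k}r_k+\delta_k. \tag{1.2}$$

*Tikhonov regularization* fixes a weight $\alpha_k>0$ instead of a bound, and accepts any $x_k\in\mathcal D(F_k)$ with

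$$r_k(x_k)+\alpha_k\mathcal J(x_k)\le\inf_{\mathcal D(F_k)}\,[r_k+\alpha_k\mathcal J]+\delta_k. \tag{1.3}$$

The main results of Seidman and Vogel [6, Theorems 3 and 4] assert that $x_k\to\bar x$ in norm for both methods, under the hypotheses recalled in Section 2 and with suitable parameters. Our purpose is to simplify the proof. We obtain their Theorem 4 in full. Their Theorem 3 is false if read literally, since it asks only that $\beta_k\to\mathcal J(\bar x)$ and that $\mathcal S_k$ be nonempty (see Section 4). We prove it under the condition that their argument uses, namely that $\mathcal S_k$ contain a given comparison element $\tilde x_k$, and more generally whenever $\inf_{\mathcal S_k}r_k\to0$.

The proof in [6] first estimates the residual and the penalty. It then extracts a weakly convergent subsequence, identifies its limit, and passes to weak convergence of the whole sequence. A second extraction gives a lower bound for $\liminf\mathcal J(x_k)$, and the Kadec–Klee property finishes the argument. Much the same order is standard elsewhere: see [2] for Hilbert spaces, [5, Theorem 2.4 and Remark 3.1] for discretized operators, and [4, Theorem 2.5] for constrained methods. In [4] and [5] lower semicontinuity of the penalty is a hypothesis, applied in a separate step; these papers also allow other topologies and nonunique solutions, which we do not consider. Another approach to Tikhonov functionals goes through the general theory of $\Gamma$-convergence [1].

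We reverse the order. If norm convergence fails, the Kadec–Klee property yields a set which contains infinitely many terms $x_k$, excludes $\bar x$, and is the intersection of a weakly closed set with a sublevel set of $\mathcal J$. One extraction then produces a second solution of (1.1) in that set. The two separate convergence arguments, for $x_k$ and for $\mathcal J(x_k)$, are thus replaced by two choices of a set. Each hypothesis of the resulting lemma is invoked once, and no theorem of functional analysis is needed.

Only this arrangement is offered as new; I have not seen it in the proofs cited. The comparison estimates are those of [6]. Reducing several methods to one statement about residuals and penalties is a known device, found in [7] and in [4, Theorem 2.5], which is the closest precedent for our lemma. Weak convergence and convergence of the penalty are treated as a single notion in [3] and [5]. The separation step adapts the familiar proof that a sequence in a compact space converges if it has only one cluster point.

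## 2 Hypotheses for the Regularized Problems

The following are assumed throughout Section 3. We write $\rightharpoonup$ for weak and $\to$ for norm convergence. First, concerning the limit problem:

**(2.1)** $\bar x$ is the only solution of (1.1), and $\bar\beta:=\mathcal J(\bar x)$ is finite.

Next, concerning the penalty and a given map $\mathbf P_0$ from $\mathcal X$ to a Banach space $\mathcal X_0$:

**(2.2)**

- (*i*) if $0\le\gamma<\infty$, $\mathcal J(u_j)\le\gamma$ for all $j$, and $\{\mathbf P_0u_j\}$ is bounded, then a subsequence of $\{u_j\}$ converges weakly to some $\hat x$ with $\mathcal J(\hat x)\le\gamma$;
- (*ii*) (the Kadec–Klee property at $\bar x$) if $u_j\rightharpoonup\bar x$ and $\mathcal J(u_j)\to\bar\beta$, then $u_j\to\bar x$.

Finally, concerning the maps $F_k:\mathcal X\supset\mathcal D(F_k)\to\mathcal Y$ and the data, we assume $y_k\to\bar y$ and:

**(2.3)**

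- (*i*) if $k(j)$ is strictly increasing, $u_j\in\mathcal D(F_{k(j)})$, $u_j\rightharpoonup\hat x$ and $F_{k(j)}(u_j)\to\bar y$, then $\hat x$ solves (1.1);
- (*ii*) there are $\tilde x_k\in\mathcal D(F_k)$ with $F_k(\tilde x_k)\to\bar y$ and $\mathcal J(\tilde x_k)\to\bar\beta$;
- (*iii*) if $u_k\in\mathcal D(F_k)$ and $\{F_k(u_k)\}$ is bounded, then $\{\mathbf P_0u_k\}$ is bounded.

Fix the sequence $\{\tilde x_k\}$ and note that $r_k(\tilde x_k)\to0$. Discarding finitely many indices, we may take every $\mathcal J(\tilde x_k)$ to be finite.

Conditions (2.2)(*i*), (2.2)(*ii*) and (2.3) follow from (2.1), (3.8) and (3.10) of [6], respectively. Uniqueness is assumed there as well, and the finiteness of $\bar\beta$ is tacit. We have omitted the continuity of $\mathbf P_0$ and the requirement $\tilde x_k\to\bar x$, and we impose (2.2)(*ii*) only at $\bar x$ and (2.3)(*i*) only at $\bar y$.

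## 3 Convergence of the Approximants

**Lemma 1:** *Assume (2.1)–(2.3) and $y_k\to\bar y$. If $x_k\in\mathcal D(F_k)$ satisfy*

$$r_k(x_k)\to0,\qquad\limsup\mathcal J(x_k)\le\bar\beta, \tag{3.1}$$

*then $x_k\to\bar x$.*

PROOF: We have $F_k(x_k)\to\bar y$, so $\{\mathbf P_0x_k\}$ is bounded by (2.3)(*iii*). Suppose $x_k\not\to\bar x$. Then there are a weakly closed set $\mathcal W$ and a finite $\gamma\ge0$ such that

$$\mathcal C:=\{x\in\mathcal W:\mathcal J(x)\le\gamma\}$$

contains $x_k$ for infinitely many $k$ but does not contain $\bar x$. Indeed, (2.2)(*ii*) and (3.1) leave two possibilities:

- Some weakly open neighborhood of $\bar x$ misses $x_k$ for infinitely many $k$. Let $\mathcal W$ be its complement and $\gamma=\bar\beta+1$.
- $\liminf\mathcal J(x_k)<\bar\beta$. Let $\mathcal W=\mathcal X$ and take $\gamma$ strictly between these two numbers.

By (2.2)(*i*), the terms lying in $\mathcal C$ have a subsequence converging weakly to some $\hat x\in\mathcal C$. By (2.3)(*i*), $\hat x$ solves (1.1). Since $\bar x\notin\mathcal C$, this contradicts (2.1). □

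It remains to read off (3.1) from the definition of each method. We begin with the constrained one.

**Theorem 1:** *Assume (2.1)–(2.3) and $y_k\to\bar y$. Let $0<\delta_k\to0$, and let $\beta_k\to\bar\beta$ with each $\mathcal S_k$ nonempty. Suppose that $\beta_k\ge\mathcal J(\tilde x_k)$ for all large $k$ or, more generally, that*

$$m_k:=\inf_{\mathcal S_k}r_k\longrightarrow0. \tag{3.2}$$

*Then every sequence satisfying (1.2) converges in norm to $\bar x$.*

PROOF: If $\beta_k\ge\mathcal J(\tilde x_k)$ then $m_k\le r_k(\tilde x_k)$, so (3.2) holds in either case. Now $r_k(x_k)\le m_k+\delta_k\to0$ and $\mathcal J(x_k)\le\beta_k\to\bar\beta$, and Lemma 1 applies. □

**Theorem 2:** *Assume (2.1)–(2.3) and $y_k\to\bar y$. Let $\alpha_k,\delta_k>0$ satisfy*

$$\alpha_k\to0,\qquad r_k(\tilde x_k)/\alpha_k\to0,\qquad\delta_k/\alpha_k\to0. \tag{3.3}$$

*Then every sequence satisfying (1.3) converges in norm to $\bar x$.*

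PROOF: Comparing with $\tilde x_k$ in (1.3) and dividing by $\alpha_k$,

$$\frac{r_k(x_k)}{\alpha_k}+\mathcal J(x_k)\ \le\ b_k:=\frac{r_k(\tilde x_k)+\delta_k}{\alpha_k}+\mathcal J(\tilde x_k)\ \longrightarrow\ \bar\beta .$$

Hence $r_k(x_k)\le\alpha_kb_k\to0$ and $\mathcal J(x_k)\le b_k$, and Lemma 1 applies. □

Admissible parameters always exist: take $\beta_k=\mathcal J(\tilde x_k)$, $\alpha_k=r_k(\tilde x_k)^{1/2}+1/k$ and $\delta_k=\alpha_k^2$. For any admissible parameters, points satisfying (1.2) or (1.3) exist because the infima are finite and $\delta_k>0$. This completes the proof of both results.

## 4 Some Examples

The examples in this section concern the hypotheses and play no part in the proof.

We first show that the conditions $\beta_k\to\bar\beta$ and $\mathcal S_k\ne\emptyset$ do not suffice in Theorem 1. Let $\mathcal X=\mathcal Y=\mathcal X_0=\mathbf R$, let $F_k$, $\bar F$ and $\mathbf P_0$ all be the identity, and put

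$$y_k=\bar y=0,\qquad\mathcal J(x)=\min\{1,|x-2|\},\qquad\beta_k=1-1/k.$$

Then $\bar x=0$ and $\bar\beta=1$. Since $\mathcal J$ is continuous and the spaces are one-dimensional, (2.1)–(2.3) hold with $\tilde x_k=0$, as do their stronger forms in [6]. But $\mathcal S_k=[1+1/k,\,3-1/k]$, so the exact minimizers $x_k=1+1/k$ tend to $1$ rather than to $\bar x$.

The proof in [6] avoids this by choosing $\beta_k\ge\mathcal J(\tilde x_k)$ in its first line, and that choice is needed for the estimate which follows. Our weaker condition (3.2) is necessary if one wants $F_k(x_k)\to\bar y$ along with $x_k\to\bar x$, because $m_k\le r_k(x_k)$.

In many settings (3.2) holds for *every* sequence $\beta_k\to\bar\beta$, and Theorem 1 then gives the literal statement of [6, Theorem 3]. Suppose that the $F_k$ are defined on all of $\mathcal X$ and converge pointwise to a continuous $\bar F$, and that $\bar x$ is not a local minimizer of $\mathcal J$. Any $z$ with $\mathcal J(z)<\bar\beta$ lies in $\mathcal S_k$ for large $k$, so

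$$\limsup m_k\le\|\bar F(z)-\bar y\|_{\mathcal Y}^2.$$

Letting such points $z$ tend to $\bar x$ gives (3.2).

Finally, the proof of Lemma 1 calls on five hypotheses, once each, and none of them can be omitted. Take $\mathcal Y=\mathbf R$, $y_k=\bar y=0$, $\bar x=\tilde x_k=0$ and $\mathcal J\equiv0$. Let $F_k$ be the zero function on $\{0,x_k\}$ and $\bar F$ the zero function on $\mathcal D(\bar F)$, with the remaining choices as follows; $e_k$ denotes the $k$-th unit vector of $\ell^2$.

| $\mathcal X=\mathcal X_0$ | $\mathbf P_0$ | $x_k$ | $\mathcal D(\bar F)$ | only hypothesis that fails |
|---|---|---|---|---|
| $\mathbf R$ | identity | $1$ | $\{0,1\}$ | (2.1) |
| $\mathbf R$ | $0$ | $k$ | $\{0\}$ | (2.2)(*i*) |
| $\ell^2$ | identity | $e_k$ | $\{0\}$ | (2.2)(*ii*) |
| $\mathbf R$ | identity | $1$ | $\{0\}$ | (2.3)(*i*) |
| $\mathbf R$ | identity | $k$ | $\{0\}$ | (2.3)(*iii*) |

In each row $x_k$ satisfies (3.1) and is an exact minimizer for both methods, yet $\|x_k-\bar x\|\ge1$ for all $k$.
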